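\documentclass[reqno,12pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Non-Diagonalizable SPDEs With fBM]
{Maximum Likelihood Estimation for Non-Diagonalizable Stochastic Evolution Equations with Additive Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

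\begin{abstract}
A drift parameter in a linear stochastic evolution equation is estimated from a growing number of Fourier coefficients on a fixed time interval. The noise is a cylindrical fractional Brownian motion with any Hurst parameter $H\in(0,1)$, and the operators need not commute or be self-adjoint. For arbitrary semigroup generators, an explicit estimator is strongly consistent if and only if a certain series diverges; otherwise no consistent estimator exists. For parabolic equations the estimator is asymptotically normal, and neither the series nor the asymptotic variance depends on $H$. The same properties, together with efficiency, are proved for the exact maximum likelihood estimator in a class that contains the diagonalizable equations and all parabolic Dirichlet problems with smooth variable coefficients.
\end{abstract}

\keywords{Asymptotic efficiency, equivalence of Gaussian measures, non-commuting operators, partial observations, spectral method.}
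\subjclass[2020]{Primary 60H15; Secondary 62F12, 60G22}

\maketitle

\section{Introduction}

Two Gaussian measures are either equivalent or singular, and this alternative decides what one trajectory of a linear stochastic equation can say about a parameter. If the laws corresponding to different values of the parameter are equivalent, no procedure recovers the parameter exactly. If they are singular, one can hope to recover it as a limit of estimators based on finite-dimensional projections of the trajectory. One then wants to know when this happens, which estimator to use, and how fast it converges.

For stochastic partial differential equations these questions were raised by Huebner, Khasminskii and Rozovskii \cite{HKR} and by Huebner and Rozovskii \cite{HR}. Cialenco, Lototsky and Posp\'{\i}\v{s}il \cite{CLP} studied them for
\begin{equation}
\label{eq}
du(t)+(A_0+\theta A_1)u(t)\,dt=dW^H(t),\quad 0<t\le T,\qquad u(0)=0.
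\end{equation}
Here $W^H=\sum_j w_j^Hh_j$, the $h_j$ form an orthonormal basis of a Hilbert space $\bH$, and the $w_j^H$ are independent fractional Brownian motions. They assume that $H\ge1/2$ and that the equation is parabolic and \emph{diagonalizable}: $A_0h_j=\rho_jh_j$ and $A_1h_j=\nu_jh_j$. Under a growth condition on $\mu_j=\rho_j+\theta\nu_j$, the maximum likelihood estimator (MLE) based on the Fourier coefficients $u_1,\dots,u_N$ is then strongly consistent and asymptotically normal exactly when $\sum_j\nu_j^2/\mu_j$ diverges. Their proof rests on the independence of the $u_j$ and on a Laplace transform computed by Kleptsyna and Le Breton \cite{KB}. Other estimators for diagonalizable equations, which allow $H<1/2$, were later introduced by K\v{r}\'{\i}\v{z} \cite{Kr} and by K\v{r}\'{\i}\v{z} and \v{S}nup\'{a}rkov\'{a} \cite{KS}.

Equations with variable coefficients are rarely diagonalizable. For $H=1/2$ they have been treated through Galerkin approximations \cite{HLR} and through quasi-likelihoods built from projections of the solution, notably by Lototsky and Rozovskii \cite{LR1,LR2,Lo}; see also the recent preprint \cite{Id}. Absolute continuity of the laws for $H=1/2$ was studied in \cite{MR,Pe}. For fractional noise, the survey \cite[Section 2.1.3]{Ci} lists even the almost diagonalizable case as open.

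There is a second difficulty, which is present for every $H$. Without diagonalizability, $u_1,\dots,u_N$ do not solve a closed system: they are coupled to infinitely many unobserved coefficients, and a quasi-likelihood is not their likelihood. The exact MLE for a coupled system with one observed and one hidden component, $H=1/2$, and $T\to\infty$, was recently analyzed by Gaudlitz and G\"{o}kalp \cite{GG}.

The purpose of this paper is to remove both diagonalizability and the restriction $H\ge1/2$ from the theorem of \cite{CLP}. The estimator of \cite{CLP} has two natural extensions, and we study both. The first, $\widetilde\theta_N$, is given by the explicit formula \eqref{expl} and uses the first $N$ Fourier coefficients of $u$, $A_0u$ and $A_1u$. The second, $\widehat\theta_N$, is the exact MLE based on $u_1,\dots,u_N$ alone, taken over a compact interval with $\theta$ in its interior.

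Let $S_\theta$ be the semigroup generated by $-(A_0+\theta A_1)$, and put
\begin{equation}
\label{Psi}
\Psi_N(\theta)=\sum_{j=1}^N\int_0^T(T-t)\,\|S_\theta^*(t)A_1^*h_j\|^2\,dt .
\end{equation}
We call the equation parabolic if the semigroups are analytic and their generators have the same domain as a reference operator $L$ with $Lh_j=\ell_jh_j$, $\ell_j\to\infty$; see Definition \ref{def:par}. Our main result is as follows.

\begin{theorem}
\label{th:main}
Let $H\in(0,1)$ and let equation \eqref{eq} be parabolic.
\begin{enumerate}
\item If the series $\sum_j\|A_1h_j\|^2/\ell_j$ converges, then the laws of the solution for different $\theta$ are equivalent, and no estimator is consistent.
\item If the series diverges, then $\widetilde\theta_N\to\theta$ almost surely, and $\Psi_N(\theta)^{1/2}(\widetilde\theta_N-\theta)$ is asymptotically standard normal.
\item If the series diverges and the commutator condition \eqref{comm} holds, then $\widehat\theta_N$ has the same two properties and is asymptotically efficient.
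\end{enumerate}
Whenever the series diverges, condition \eqref{comm} holds for diagonalizable equations and for strongly elliptic Dirichlet problems with smooth coefficients in a smooth bounded domain.
\end{theorem}

For a diagonalizable equation and $H\ge 1/2$ this gives the theorem of \cite{CLP}. For a Dirichlet problem of order $2m$ in dimension $d$, with $A_1$ of order $m_1$, the series diverges if and only if $m_1\ge m-d/2$. This is the condition found in \cite{HR}. Here, however, the leading coefficients may be variable, $A_1$ may vanish outside a small ball, and the basis is unrelated to the coefficients. To the best of our knowledge, part (3) is new for such equations even when $H=1/2$. The criterion for consistency does not need parabolicity either: Theorem \ref{th:expl} proves it for generators of arbitrary $C_0$-semigroups.

The proofs use no Laplace transform of quadratic functionals. In suitable coordinates, passing from white to fractional noise leaves all convolution operators unchanged and replaces the norm of $L_2(0,T)$ by an equivalent one. The statistical questions then become estimates of Hilbert--Schmidt norms.

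\section{Evolution Equations with Additive FBM}

This section defines the solution and represents it through an isonormal process. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $\Pi=\Pi_N$ for the orthogonal projection onto the span of $h_1,\dots,h_N$, and $P^\perp=I-P$ for a projection $P$. Positive constants $c,C$ do not depend on $N$. The relation $a_N\asymp b_N$ means $cb_N\le a_N\le Cb_N$ for large $N$, and $a_N\sim b_N$ means $a_N/b_N\to1$.

Throughout, $\bH$ is real, $T>0$ and $H\in(0,1)$ are known, and $\Theta$ is an open interval. We always assume the following.
\begin{itemize}
\item[$\circ$] The operators $A_0$ and $A_1\ne0$ are defined on a common dense subspace $\bD$, and every $h_j$ lies in the domains of $A_0^*$ and $A_1^*$.
\item[$\circ$] For $\theta\in\Theta$ and $A(\theta)=A_0+\theta A_1$, the operator $-A(\theta)$ with domain $\bD$ generates a $C_0$-semigroup $S_\theta$.
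\end{itemize}
The $A_i$ are closable, so by the closed graph theorem they are bounded relative to every closed operator with domain $\bD$.

\begin{definition}
\label{def:par}
Equation \eqref{eq} is \emph{parabolic} if every $S_\theta$ is analytic and $\bD$ is the domain of a self-adjoint operator $L$ with $Lh_j=\ell_jh_j$, $\ell_j\ge1$, $\ell_j\to\infty$. In this case we put
$$
F_N=\|\Pi_NA_1L^{-1/2}\|_2^2=\sum_{j\ge1}\frac{\|\Pi_NA_1h_j\|^2}{\ell_j}.
$$
\end{definition}

The numbers $F_N$ are finite and increase to $\sum_j\|A_1h_j\|^2/\ell_j$.

For $f\in\bH$ let $W^H(t,f)=\sum_j(f,h_j)w_j^H(t)$.

\begin{definition}
The \emph{solution} of \eqref{eq} is the Gaussian family
$$
U(t,f)=\int_0^tW^H\big(t-r,S_\theta^*(r)f\big)\,dr,\qquad 0\le t\le T,\quad f\in\bH .
$$
Its law is denoted by $\bP_\theta$. Its \emph{Fourier coefficients} are
\begin{equation}
\label{uj}
u_j(t)=w_j^H(t)-U(t,A_0^*h_j)-\theta\, U(t,A_1^*h_j).
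\end{equation}
\end{definition}

This is the variation of constants formula integrated in time: $U(t,f)$ stands for $\int_0^t(u(s),f)\,ds$. The identity $\int_0^tS_\theta^*(r)A(\theta)^*h_j\,dr=h_j-S_\theta^*(t)h_j$ gives $U(t,h_j)=\int_0^tu_j(s)\,ds$. For a diagonalizable equation, the $u_j$ are therefore the fractional Ornstein--Uhlenbeck processes of \cite{CLP}.

Put $a=H-1/2$ and $p_t(s)=c_H(t-s)^a1_{(0,t)}(s)$, where $c_H$ is the constant in the Mandelbrot--Van Ness representation \cite{MVN}. Define
$$
(\cC\psi)(x)=\frac{\sin\pi a}{\pi}\int_0^T\Big(\frac xs\Big)^a\frac{\psi(s)}{s+x}\,ds,\qquad x>0.
$$
The next lemma is an explicit form of a known equivalence between the Hilbert spaces of fractional Brownian motion and of the Riemann--Liouville process; see Picard \cite[Theorem 5.4]{Pi} and also \cite{BNS}.

\begin{lemma}
\label{lm:noise}
Let $\bT$ be the space $L_2(0,T)$ with the norm $\|\psi\|_\bT^2=\|\psi\|^2_{L_2(0,T)}+\|\cC\psi\|^2_{L_2(0,\infty)}$. Then
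$$
\|\psi\|_{L_2}\le\|\psi\|_\bT\le\frac{\|\psi\|_{L_2}}{\sin\pi H},\qquad
\EE\, w_j^H(t)w_j^H(t')=(p_t,p_{t'})_\bT,
$$
and the closed span of $\{p_s:s\le t\}$ is $L_2(0,t)$.
\end{lemma}

\begin{proof}
The kernel of $\cC$ is homogeneous of degree $-1$. By Hilbert's inequality \cite[Theorem 319]{HLP},
$$
\|\cC\|\le\frac{|\sin\pi a|}{\pi}\int_0^\infty\frac{s^{-a-1/2}}{1+s}\,ds=|\tan\pi a| .
$$
Since $1+\tan^2\pi a=\sin^{-2}\pi H$, the first claim follows. With $b=(t+x)/x$, the substitution $y=(t-s)/s$ gives
$$
(\cC p_t)(x)=c_Hx^a\,\frac{\sin\pi a}{\pi}\int_0^\infty y^a\Big(\frac1{1+y}-\frac1{b+y}\Big)dy
=c_H\big((t+x)^a-x^a\big).
$$
Thus $p_t$ and $\cC p_t$ are the parts of the Mandelbrot--Van Ness kernel on the positive and negative half-lines, which proves the second claim. If $\psi$ is $L_2$-orthogonal to all $p_s$, $s\le t$, then its Riemann--Liouville integral of order $1+a$ vanishes on $(0,t)$, and so does $\psi$.
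\end{proof}

Let $\bX=\bT\otimes\bH$, which is $L_2((0,T);\bH)$ with an equivalent norm. The map $p_t\otimes h_j\mapsto w_j^H(t)$ extends to an isonormal process $W$ on $\bX$. Operators in $\bH$ act in $\bX$ pointwise in time. For an operator $Y$ in $\bX$, the adjoint $Y^\dagger$ and the norms $\|Y\|$, $\|Y\|_2$ refer to the inner product of $\bX$, while $Y^\top$ is the adjoint in $L_2$. By Lemma \ref{lm:noise}, \emph{both norms agree with their $L_2$ counterparts up to a factor between $\sin\pi H$ and $1/\sin\pi H$.} We use this without further comment.

For an operator-valued kernel $k$ put
$$
(V[k]\psi)(s)=\int_s^Tk(t-s)\psi(t)\,dt .
$$
Then $V[k]V[k']=V[k*k']$, and the squared Hilbert--Schmidt norm of $V[k]$ in $L_2$ is $\int_0^T(T-t)\|k(t)\|_2^2\,dt$. Because $p_{t-r}(s)=p_t(s+r)$,
\begin{equation}
\label{repr}
U(t,f)=W\big(R_\theta(p_t\otimes f)\big),\qquad R_\theta=V[S_\theta^*].
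\end{equation}
The operator $R_\theta$ does not depend on $H$. Define
$$
k_N(t)=S_\theta^*(t)A_1^*\Pi_N,\qquad K_{\theta,N}=V[k_N]=R_\theta A_1^*\Pi_N,\qquad J_N(\theta)=\|K_{\theta,N}\|_2^2 .
$$
Then $J_N(\theta)\asymp\Psi_N(\theta)$. If $\omega>0$ exceeds the growth bound of $S_\theta$, the relation $k_N(t+s)=S_\theta^*(t)k_N(s)$ gives
\begin{equation}
\label{tail}
\int_0^\infty e^{-2\omega t}\|k_N(t)\|_2^2\,dt\le C\int_0^{T/2}\|k_N(t)\|_2^2\,dt\le C\Psi_N(\theta).
\end{equation}

Now let the equation be parabolic. We use de Simon's theorem \cite{dS}: if $-A$ generates an analytic semigroup in a Hilbert space, then $\partial_t+A$ is an isomorphism from
$$
\{v\in H^1((0,T);\bH)\cap L_2((0,T);\mathrm{Dom}\,A):\ v(0)=0\}
$$
onto $L_2((0,T);\bH)$. For an operator $A$ such that $AL^{-1}$ is bounded, set
$$
G[A]=\big(A(\partial_t+L)^{-1}\big)^\top,\qquad G=G[A_1],\qquad R=G[I].
$$
The projection $\Pi$ commutes with $L$, and $\int_0^T(T-t)e^{-2\ell t}dt$ is comparable with $1/\ell$ for $\ell\ge1$. Hence
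\begin{equation}
\label{G}
\begin{gathered}
\Pi\, G[A]=G[A\Pi],\qquad G[A]\,\Pi=G[\Pi A],\qquad \|G[A]\|\le C\|AL^{-1}\|,\\
c\|AL^{-1/2}\|_2\le\|G[A]\|_2\le C\|AL^{-1/2}\|_2 .
\end{gathered}
\end{equation}

\begin{lemma}
\label{lm:par}
For a parabolic equation, the operator $\Gamma_\theta=I+G[A(\theta)-L]$ has a bounded inverse $B_\theta$, which is real-analytic in $\theta$. With $K_\theta=B_\theta G$,
\begin{equation}
\label{BK}
R_\theta=B_\theta R,\qquad K_{\theta,N}=K_\theta\Pi_N,\qquad J_N(\theta)\asymp\Psi_N(\theta)\asymp F_N .
\end{equation}
\end{lemma}

\begin{proof}
The operator $\Gamma_\theta^\top=(\partial_t+A(\theta))(\partial_t+L)^{-1}$ is invertible by de Simon's theorem, and it is affine in $\theta$. Transposing the identity $(\partial_t+A(\theta))^{-1}=(\partial_t+L)^{-1}(\Gamma_\theta^\top)^{-1}$ gives $R_\theta=B_\theta R$. Finally, $RA_1^*\Pi=G[\Pi A_1]=G\Pi$, and \eqref{G} applies.
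\end{proof}

\begin{example}
\label{ex}
(a) Every equation covered by the main theorem of \cite{CLP} is parabolic in our sense. In the notation of that paper, take $L=I+\Lambda^{2m}$.

(b) Let $\cO\subset\mathbb{R}^d$ be a smooth bounded domain, $m\ge1$ an integer, $\bH=L_2(\cO)$, and $\bD=H^{2m}(\cO)\cap H_0^m(\cO)$. Let $h_j$ be the eigenfunctions of $L=I+(-\Delta)^m$, ordered by increasing eigenvalue; then $\ell_j\sim cj^{2m/d}$ \cite{Ag}. Let $A_0,A_1$ be differential operators of order at most $2m$ with real coefficients in $C^\infty(\overline\cO)$, and let $A(\theta)$ be strongly elliptic of order $2m$ for each $\theta\in\Theta$. The equation is then parabolic \cite[Section 7.2]{Pa}. On $\bD$, the adjoints $A_i^*$ coincide with the formal adjoints.

(c) On the circle, with the trigonometric basis, take $A_0=0$ and $A_1=b(x)\partial_x$, where $b$ is smooth and positive, $\bD=H^1$, and $\Theta=(0,\infty)$. This transport equation satisfies the standing assumptions but is not parabolic.
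\end{example}

\section{The Explicit Estimator and its Properties}

Let $k_H(t,s)=s^{1/2-H}(t-s)^{1/2-H}$. Norros, Valkeila and Virtamo \cite{NVV} showed that, for every $H\in(0,1)$,
$$
M_j(t)=\int_0^tk_H(t,s)\,dw_j^H(s)
$$
is a Gaussian martingale with the same filtration as $w_j^H$, and that its variance $\bw(t)$ is a constant multiple of $t^{2-2H}$. Write $M_j(t)=W(m_t\otimes h_j)$. By Lemma \ref{lm:noise}, the closed span of $\{m_s:s\le t\}$ is $L_2(0,t)$. So $1_{(0,t)}\mapsto m_t$ extends to a unitary operator $\iota:L_2(d\bw)\to\bT$, and both $\iota$ and $\iota^{-1}$ preserve the property of vanishing on $(t,T)$.

The operator $R_\theta$ also preserves this property. For $f\in\bH$, the Hilbert--Schmidt operator $\psi\mapsto\iota^{-1}R_\theta(\iota\psi\otimes f)$ therefore has an $\bH$-valued kernel $g_f(s,t)$ that vanishes for $s>t$. Let $Q(\cdot,f)$ be a progressively measurable version of
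$$
Q(t,f)=\sum_{i\ge1}\int_0^t\big(g_f(s,t),h_i\big)\,dM_i(s).
$$
By the stochastic Fubini theorem,
\begin{equation}
\label{Q}
\int_0^T\psi(t)Q(t,f)\,d\bw(t)=W\big(R_\theta(\iota\psi\otimes f)\big),\qquad\psi\in L_2(d\bw).
\end{equation}
For $\psi=1_{(0,t)}$, in view of \eqref{repr}, this says that
$$
Q(t,f)=\frac{d}{d\bw(t)}\int_0^tk_H(t,s)\,d_sU(s,f).
$$
The last integral is a mean-square limit along the same step functions that define $M_j(t)$. Thus $Q(\cdot,f)$ is computed from $U(\cdot,f)$ without knowing $\theta$.

Put $Q_j^i=Q(\cdot,A_i^*h_j)$ and $Z_j(t)=\int_0^tk_H(t,s)\,du_j(s)$. By \eqref{uj},
\begin{equation}
\label{Z}
dZ_j=dM_j-(Q_j^0+\theta Q_j^1)\,d\bw .
\end{equation}
For $N$ so large that $A_1^*\Pi_N\neq0$, define
\begin{equation}
\label{expl}
\widetilde\theta_N=-\frac{\sum_{j=1}^N\int_0^TQ_j^1\,\big(dZ_j+Q_j^0\,d\bw\big)}{\sum_{j=1}^N\int_0^T(Q_j^1)^2\,d\bw}.
\end{equation}
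As usual, the integrals are limits in probability of expressions that do not involve $\theta$. In particular, for any two values of the parameter they have a common version. For a diagonalizable equation and $H\ge1/2$, formula \eqref{expl} is the estimator of \cite{CLP}; the normalizing constant of $k_H$ cancels. For $H=1/2$ it is a quasi-likelihood estimator of the type studied in \cite{LR1}.

\begin{theorem}
\label{th:expl}
Let $H\in(0,1)$. Either $\Psi_N(\theta)$ is bounded in $N$ for every $\theta\in\Theta$, or it tends to infinity for every $\theta\in\Theta$.
\begin{enumerate}
\item In the first case the laws $\bP_\theta$ are equivalent, no estimator is consistent at two different values of $\theta$, and $\widetilde\theta_N$ is consistent at none.
\item In the second case $\widetilde\theta_N\to\theta$ almost surely under every $\bP_\theta$, and the laws are pairwise singular.
\item In the second case, suppose also that $A(\theta)$ has compact resolvent and $\|K_{\theta,N}\|^2=o(\Psi_N(\theta))$. Then $\Psi_N(\theta)^{1/2}(\widetilde\theta_N-\theta)$ is asymptotically standard normal.
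\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{Z}, $\widetilde\theta_N-\theta=-\xi_N/\eta_N$, where
$$
\xi_N=\sum_{j\le N}\int_0^TQ_j^1\,dM_j,\qquad\eta_N=\sum_{j\le N}\int_0^T(Q_j^1)^2\,d\bw .
$$
By \eqref{Q} and Parseval's identity, $\eta_N=\sum_nW(K_{\theta,N}e_n)^2$ for an orthonormal basis $\{e_n\}$ of $\Pi_N\bX$. Hence $\eta_N=\sum_is_i^2\zeta_i^2$, where the $s_i$ are the singular values of $K_{\theta,N}$ and the $\zeta_i$ are independent standard normal variables. Together with the It\^{o} isometry, this gives
\begin{equation}
\label{mom}
\EE\eta_N=J_N,\quad \mathrm{Var}\,\eta_N\le2\|K_{\theta,N}\|^2J_N,\quad\EE(\xi_N-\xi_n)^2=J_N-J_n\quad(n\le N).
\end{equation}

Suppose that $\Psi_N(\theta)$ is bounded for one value of $\theta$. By \eqref{tail}, the kernels $k_N$, whose increments are orthogonal, converge to a kernel $k$ in the norm $(\int_0^T\|\cdot\|_2^2\,dt)^{1/2}$. For $x\in\bD$ we have $k(s)^*x=A_1S_\theta(s)x$ for almost all $s$. For $\tau\in\Theta$, Duhamel's formula reads
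$$
S_\theta(t)x-S_\tau(t)x=(\tau-\theta)\int_0^tS_\tau(t-s)\,k(s)^*x\,ds,\qquad x\in\bD .
$$
Taking adjoints, we obtain
\begin{equation}
\label{Duh}
R_\theta=\big(I+(\tau-\theta)V[k]\big)R_\tau .
\end{equation}
The operator $V[k]$ is Hilbert--Schmidt. Its spectral radius is zero, because its norm in $L_2$ with a suitable exponential weight is arbitrarily small. So $I+(\tau-\theta)V[k]$ is invertible. By the Feldman--H\'{a}jek theorem \cite[Chapter 6]{Bo}, the processes $W$ and $W\circ(I+(\tau-\theta)V[k])$ have equivalent laws. Now \eqref{repr} and \eqref{Duh} show that $\bP_\theta$ and $\bP_\tau$ are equivalent.

Multiplying \eqref{Duh} on the right by $A_1^*\Pi_N$ gives $J_N(\tau)\le CJ_N(\theta)$. This proves the alternative stated in the theorem. Convergence in probability is the same under equivalent measures, so no estimator is consistent at both $\theta$ and $\tau$. By \eqref{mom}, $\eta_N$ has a finite limit and $\xi_N$ converges in mean square to a variable with positive variance. Hence $\xi_N/\eta_N$ does not tend to zero in probability, and (1) is proved.

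Suppose now that $J_N\to\infty$. The $\xi_N$ are iterated It\^{o} integrals, so \eqref{mom} and Lemma \ref{lm:max} give $\xi_N=o(J_N^{3/4})$ almost surely. For $\delta>0$, Markov's inequality gives
$$
\PP(\eta_N\le\delta J_N)\le e^{1/2}\,\EE\, e^{-\eta_N/(2\delta J_N)}
=e^{1/2}\prod_i\Big(1+\frac{s_i^2}{\delta J_N}\Big)^{-1/2}\le(e\delta)^{1/2}.
$$
Let $N_p=\min\{N:J_N\ge2^p\}$. Taking $\delta=2^{-p/4}$ and using the Borel--Cantelli lemma, we get $\eta_{N_p}\ge2^{3p/4}$ for all large $p$. Since $\eta_N$ increases, $\eta_N\ge(J_N/2)^{3/4}$ for all large $N$. Thus $\xi_N/\eta_N\to0$ almost surely. The event $\{\lim\widetilde\theta_N=\theta\}$ separates $\bP_\theta$ from $\bP_\tau$, which proves (2).

Under the assumptions of (3), relations \eqref{mom} give $\eta_N/J_N\to1$ in probability. The variable $\xi_N$ is the terminal value of a continuous martingale with quadratic variation $\eta_N$. By the martingale central limit theorem \cite[Theorem 5.5.4]{LSh}, $\xi_N/\sqrt{J_N}$ is asymptotically standard normal. Finally, $J_N\sim\Psi_N$ by Lemma \ref{lm:H}.
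\end{proof}

\begin{corollary}
\label{cor:par}
Parts (1) and (2) of Theorem \ref{th:main} hold.
\end{corollary}

\begin{proof}
The resolvent is compact because $L^{-1}$ is. By \eqref{BK}, $\Psi_N(\theta)\asymp F_N$ and $\|K_{\theta,N}\|\le\|K_\theta\|$.
\end{proof}

In Example \ref{ex}(a), when the series diverges,
$$
\Psi_N(\theta)=\sum_{j\le N}\nu_j^2\int_0^T(T-t)e^{-2\mu_jt}\,dt\sim\frac T2\sum_{j\le N,\ \mu_j>0}\frac{\nu_j^2}{\mu_j}.
$$
We recover the result of \cite{CLP}. The factor $T/2$ agrees with Lemma A.1 of that paper and is needed for the limit to have unit variance.

The bound $\|K_{\theta,N}\|\le C\|A_1^*\Pi_N\|$ makes part (3) of Theorem \ref{th:expl} easy to apply without parabolicity. In Example \ref{ex}(c), $S_\theta$ is a group, so $\Psi_N\asymp\sum_{j\le N}\|A_1^*h_j\|^2\asymp N^3$, while $\|A_1^*\Pi_N\|\le CN$. The estimator is therefore asymptotically normal with rate $N^{3/2}$.

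\section{The Exact Maximum Likelihood Estimator and its Efficiency}

In this section the equation is parabolic and only $u_1,\dots,u_N$ are observed. Fix a compact interval $\Theta_0\subset\Theta$ with the true value $\theta$ in its interior. All constants are uniform over $\Theta_0$.

The functions $R(p_t\otimes h_j)$, $t\le T$, $j\le N$, do not depend on the parameter and span a dense subspace of $\Pi\bX$. By \eqref{repr} and \eqref{BK}, when the parameter equals $\tau$, observing $u_1,\dots,u_N$ amounts to observing the Gaussian family $W(B_\tau\psi)$, $\psi\in\Pi\bX$. Its covariance operator in $\Pi\bX$ is
$$
\Sigma_\tau=\Pi B_\tau^\dagger B_\tau\Pi,\qquad cI\le\Sigma_\tau\le CI .
$$
Denote its law by $\bP_\tau^N$. We show below that these laws are equivalent and that the likelihood has a version smooth in $\tau$. Let $\widehat\theta_N$ be any measurable maximizer of the likelihood over $\Theta_0$.

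The coupling between observed and unobserved coefficients is measured by
\begin{align*}
\varepsilon_N=\big\|[A_1,\Pi]L^{-1/2}\big\|_2
&+\|A_1L^{-1}\Pi^\perp\|\sum_{i=0,1}\big\|[A_i,\Pi]L^{-1/2}\big\|_2\\
&+\sum_{i=0,1}\big\|L^{-1}\Pi^\perp A_i^*\Pi A_1L^{-1/2}\big\|_2 ,
\end{align*}
where $[A,\Pi]=A\Pi-\Pi A$. This number is finite, since the operators under the Hilbert--Schmidt norms are bounded and have finite rank. The \emph{commutator condition} is
\begin{equation}
\label{comm}
\varepsilon_N^2=o(F_N),\qquad N\to\infty .
\end{equation}
For a diagonalizable equation $\varepsilon_N=0$. Conditions of this kind are familiar from Szeg\H{o}-type limit theorems; see \cite{LaS}.

\begin{theorem}
\label{th:mle}
Let $H\in(0,1)$, $F_N\to\infty$, and let \eqref{comm} hold. Write $\Psi_N=\Psi_N(\theta)$ and $\Lambda_N(\tau)=\log(d\bP^N_\tau/d\bP^N_\theta)$. Then:
\begin{enumerate}
\item $\widehat\theta_N\to\theta$ almost surely;
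\item the Fisher information $I_N$ of $u_1,\dots,u_N$ at $\theta$ satisfies $I_N\sim\Psi_N$;
\item there are asymptotically standard normal variables $\Delta_N$ such that, for every $x\in\mathbb{R}$,
\begin{gather*}
\Lambda_N\big(\theta+x\Psi_N^{-1/2}\big)=x\Delta_N-\frac{x^2}2+o_P(1),\\
\Psi_N^{1/2}\big(\widehat\theta_N-\theta\big)=\Delta_N+o_P(1).
\end{gather*}
\end{enumerate}
\end{theorem}

Part (3) says that the model is locally asymptotically normal and that $\widehat\theta_N$ is efficient in the sense of H\'{a}jek's convolution theorem \cite[Chapter II]{IK}.

The observer sees the noise $W$ only on the subspace $B_\tau\Pi\bX$, which depends on the parameter. The orthogonal projection onto it is
$$
P_\tau=P_{\tau,N}=B_\tau\Pi\,\Sigma_\tau^{-1}\,\Pi B_\tau^\dagger .
$$
The main step is to replace this projection by $\Pi$.

\begin{lemma}
\label{lm:proj}
For all $\tau,\sigma\in\Theta_0$ and all $N$,
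$$
\|P_\tau K_\tau P_\sigma-K_\tau\Pi\|_2\le C\varepsilon_N,\qquad\|GP_\sigma\|_2\le C\big(\sqrt{F_N}+\varepsilon_N\big).
$$
\end{lemma}

\begin{proof}
We have
\begin{equation}
\label{three}
P_\tau K_\tau P_\sigma-K_\tau\Pi=P_\tau B_\tau\,G\Pi^\perp P_\sigma-P_\tau B_\tau\,G\Pi P_\sigma^\perp-P_\tau^\perp B_\tau G\Pi .
\end{equation}
We estimate the three terms in turn, using \eqref{G}.

Since $[B_\sigma,\Pi]=-B_\sigma[\Gamma_\sigma,\Pi]B_\sigma$ and $G[L]$ commutes with $\Pi$,
$$
\|\Pi^\perp P_\sigma\|_2\le C\|\Pi^\perp B_\sigma\Pi\|_2\le C\big\|[\Gamma_\sigma,\Pi]\big\|_2\le C\big\|[A(\sigma),\Pi]L^{-1/2}\big\|_2 .
$$
Also $\|\Pi^\perp G\|\le C\|A_1L^{-1}\Pi^\perp\|$ and $\|[G,\Pi]\|_2\le C\varepsilon_N$. Therefore
$$
\|G\Pi^\perp P_\sigma\|_2\le\|\Pi G\Pi^\perp\|_2+\|\Pi^\perp G\|\,\|\Pi^\perp P_\sigma\|_2\le C\varepsilon_N .
$$
This bounds the first term in \eqref{three}. Together with $\|G\Pi\|_2^2\le CF_N$, it also proves the second inequality of the lemma.

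For the other two terms, note that $P_\sigma^\perp B_\sigma\Pi=0$, and hence
\begin{equation}
\label{perp}
P_\sigma^\perp=P_\sigma^\perp B_\sigma\Pi^\perp\Gamma_\sigma .
\end{equation}
Let $D$ be the bounded extension of $L^{-1}\Pi^\perp A(\sigma)^*\Pi A_1$. From $\Pi^\perp\Gamma_\sigma\Pi=R\,\Pi^\perp A(\sigma)^*\Pi$, $G\Pi=RA_1^*\Pi$ and $R=G[L]L^{-1}$, we get
$$
\Pi^\perp\Gamma_\sigma\Pi\,(G\Pi)^\dagger=G[L]\,DR^\dagger=G[L]\,G[D]^\dagger .
$$
By \eqref{perp},
$$
\|G\Pi P_\sigma^\perp\|_2=\|P_\sigma^\perp\Pi\,(G\Pi)^\dagger\|_2\le C\|G[D]\|_2\le C\|DL^{-1/2}\|_2\le C\varepsilon_N .
$$
Finally, \eqref{perp} with $\tau$ in place of $\sigma$ gives $\|P_\tau^\perp B_\tau G\Pi\|_2\le C\|\Pi^\perp G\Pi\|_2\le C\varepsilon_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mle}]
\emph{Step 1: the covariance.} Since $\Gamma_\tau-\Gamma_\theta=(\tau-\theta)G$,
$$
B_\theta=\big(I+(\tau-\theta)K_\theta\big)B_\tau,\qquad B_\tau=\big(I-(\tau-\theta)K_\tau\big)B_\theta .
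$$
(For $H=1/2$, perturbation identities of this type are used in \cite{PR} to bound Hellinger distances.) It follows that
\begin{equation}
\label{diff}
\Sigma_\tau-\Sigma_\theta=-(\tau-\theta)\,\Pi B_\tau^\dagger\big(K_\tau+K_\theta^\dagger\big)B_\theta\Pi .
\end{equation}
By the Neumann series, the $r$-th derivative of $B_\tau$ is $(-1)^rr!\,K_\tau^rB_\tau$. Moreover, $K_\tau B_\tau\Pi=B_\tau GP_\tau B_\tau\Pi$. By Lemma \ref{lm:proj}, the map $\tau\mapsto\Sigma_\tau-\Sigma_\theta$ is therefore smooth with values in the Hilbert--Schmidt operators, and
\begin{equation}
\label{upper}
\|\Sigma_\tau^{(r)}\|\le C,\qquad\|\Sigma_\tau^{(r)}\|_2\le C\big(\sqrt{F_N}+\varepsilon_N\big),\qquad r=1,2,3 .
\end{equation}

The Hilbert--Schmidt inner product of $K_\tau\Pi$ and $(K_\theta\Pi)^\dagger$ is $\tr(K_{\theta,N}K_{\tau,N})$. A trace does not change when the inner product is replaced by an equivalent one. Computed in $L_2$, this trace is zero, because the kernels of both operators vanish for $s>t$. Applying Lemma \ref{lm:proj} twice, we obtain
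\begin{equation}
\label{key}
\big\|P_\tau(K_\tau+K_\theta^\dagger)P_\theta\big\|_2=\big(J_N(\tau)+J_N(\theta)\big)^{1/2}+O(\varepsilon_N).
\end{equation}
The operator $B_\tau$ maps $\Pi\bX$ isomorphically onto the range of $P_\tau$, with bounds uniform in $N$. Hence \eqref{BK}, \eqref{comm}, \eqref{diff} and \eqref{key} give, for all large $N$,
\begin{equation}
\label{lower}
\|\Sigma_\tau-\Sigma_\theta\|_2\ge c\,|\tau-\theta|\sqrt{F_N},\qquad\tau\in\Theta_0 .
\end{equation}

\emph{Step 2: the likelihood.} For a self-adjoint Hilbert--Schmidt operator $Y$ in $\bX$ with eigenvalues $y_i$ and orthonormal eigenvectors $e_i$, put $q(Y)=\sum_iy_i(W(e_i)^2-1)$. The map $q$ is linear and $\EE\, q(Y)^2=2\|Y\|_2^2$. Let
$$
Y_N(\tau)=B_\theta\Pi\big(\Sigma_\tau^{-1}-\Sigma_\theta^{-1}\big)\Pi B_\theta^\dagger .
$$
Then $I+Y_N(\tau)=P_\theta^\perp+B_\theta\Pi\Sigma_\tau^{-1}\Pi B_\theta^\dagger$ lies between $cI$ and $CI$. Since $\Sigma_\tau-\Sigma_\theta$ is Hilbert--Schmidt, $\bP_\tau^N$ and $\bP_\theta^N$ are equivalent for every $N$. The formula for Gaussian densities \cite[Section 6.4]{Bo} gives, under $\bP_\theta$,
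\begin{equation}
\label{lik}
\begin{gathered}
\Lambda_N(\tau)=-\tfrac12\,q\big(Y_N(\tau)\big)-\kappa_N(\tau),\\
\kappa_N(\tau)=\tfrac12\tr\big(Y_N(\tau)-\log(I+Y_N(\tau))\big).
\end{gathered}
\end{equation}
The process $q(Y_N(\tau))$ is infinitely differentiable in mean square. By the Sobolev embedding it has a smooth version, with derivatives $q(Y_N^{(r)}(\tau))$.

By \eqref{upper} and \eqref{lower}, for large $N$ and $0\le r\le3$,
\begin{equation}
\label{Y}
\begin{gathered}
\|Y_N^{(r)}(\tau)\|\le C,\qquad\|Y_N^{(r)}(\tau)\|_2\le C\sqrt{F_N},\\
\kappa_N(\tau)\ge c\|Y_N(\tau)\|_2^2\ge c(\tau-\theta)^2F_N .
\end{gathered}
\end{equation}
Differentiating $Y_N$ with the help of \eqref{diff}, we find
\begin{equation}
\label{Yprime}
Y_N'(\tau)=B_\theta\Gamma_\tau\;P_{\tau,N}\big(K_\tau+K_\tau^\dagger\big)P_{\tau,N}\;(B_\theta\Gamma_\tau)^\dagger .
\end{equation}

\emph{Step 3: strong consistency.} Fix $\tau$ and put $O_N=P_{\tau,N}(K_\tau+K_\tau^\dagger)P_{\tau,N}$, $O_0=0$. The projections $P_{\tau,N}$ increase with $N$, so $\|O_N-O_n\|_2^2=\|O_N\|_2^2-\|O_n\|_2^2$ for $n\le N$. The outer factors in \eqref{Yprime} do not depend on $N$. Hence
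$$
\EE\big(q(Y_N'(\tau))-q(Y_n'(\tau))\big)^2\le C\big(\|O_N\|_2^2-\|O_n\|_2^2\big).
$$
By Lemma \ref{lm:max}(a) and \eqref{Y}, $\EE\max_{n\le N}|q(Y_n'(\tau))|\le C\sqrt{F_N}$ for large $N$. Integrating over $\tau$ and applying Lemma \ref{lm:max}(b), we get
$$
\sup_{\tau\in\Theta_0}|q(Y_N(\tau))|\le\int_{\Theta_0}|q(Y_N'(\tau))|\,d\tau=o(F_N)\quad\text{almost surely}.
$$
Since $\Lambda_N(\widehat\theta_N)\ge\Lambda_N(\theta)=0$, relations \eqref{lik} and \eqref{Y} give $(\widehat\theta_N-\theta)^2F_N=o(F_N)$. This proves (1).

\emph{Step 4: the local expansion.} We have $\kappa_N'=\frac12\tr(Y_N'Y_N(I+Y_N)^{-1})$ and $Y_N(\theta)=0$. Therefore
$$
\Lambda_N'(\theta)=-\tfrac12\,q\big(Y_N'(\theta)\big),\qquad I_N=\EE\Lambda_N'(\theta)^2=\tfrac12\|Y_N'(\theta)\|_2^2=\kappa_N''(\theta).
$$
By \eqref{Yprime} and \eqref{key} with $\tau=\theta$, $I_N\sim J_N(\theta)$. Lemma \ref{lm:H} now gives (2).

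The eigenvalues of $Y_N'(\theta)$ are bounded and the sum of their squares tends to infinity. By Lyapunov's theorem, $\Delta_N=\Psi_N^{-1/2}\Lambda_N'(\theta)$ is asymptotically standard normal.

Each term of $\kappa_N'''$ is the trace of a product of bounded operators, at least two of which are among $Y_N,\dots,Y_N'''$. Thus $|\kappa_N'''|\le CF_N$. Also, by \eqref{Y},
$$
\EE\sup_{\Theta_0}|q(Y_N'')|\le C\int_{\Theta_0}\EE\big(|q(Y_N'')|+|q(Y_N''')|\big)\,d\tau\le C\sqrt{F_N}.
$$
Consequently, uniformly in $\tau\in\Theta_0$,
$$
\Lambda_N''(\tau)=-\Psi_N\big(1+O(|\tau-\theta|)+o_P(1)\big).
$$
Taylor's formula gives the first relation in (3). By (1), $\widehat\theta_N$ is eventually an interior point of $\Theta_0$. Then $0=\Lambda_N'(\widehat\theta_N)=\Lambda_N'(\theta)-\Psi_N(\widehat\theta_N-\theta)(1+o_P(1))$, which gives the second relation.
\end{proof}

\begin{corollary}
\label{cor:pde}
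In Example \ref{ex}(b), let $A_1$ have order exactly $m_1$, and let $H\in(0,1)$. If $m_1<m-d/2$, no consistent estimator exists. If $m_1\ge m-d/2$, all conclusions of Theorem \ref{th:mle} hold, and
$$
\Psi_N(\theta)\asymp
\begin{cases}
N^{1+2(m_1-m)/d},& m_1>m-d/2,\\
\log N,& m_1=m-d/2 .
\end{cases}
$$
\end{corollary}

\begin{proof}
Combine Lemma \ref{lm:pde} with \eqref{BK}, Corollary \ref{cor:par} and Theorem \ref{th:mle}.
\end{proof}

This completes the proof of Theorem \ref{th:main}. As an illustration, consider
$$
du=\Big(\nabla\cdot\big(b_2(x)\nabla u\big)+b_1(x)\cdot\nabla u+b_0(x)u\Big)dt+dW^H
$$
with zero boundary conditions, observed in the eigenbasis of the Laplacian, and let one of the coefficients depend affinely on $\theta$. If it is $b_2$, the rate is $N^{1/2+1/d}$. If it is $b_1$, the rate is $N^{1/2}$. If it is $b_0$, the rate is $N^{1/2-1/d}$ for $d\ge3$ and $\sqrt{\log N}$ for $d=2$, while for $d=1$ consistent estimation is impossible.

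The two estimators have the same limit law under \eqref{comm}. The explicit one needs more data, and the exact MLE needs the inverse of $\Sigma_\tau$. Condition \eqref{comm} is used only for the exact MLE, and we do not claim that it is necessary. It would be interesting to find the weakest condition under which $u_1,\dots,u_N$ alone carry the information $\Psi_N$.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

Three lemmas remain to be proved. The first replaces the strong law for independent summands.

\begin{lemma}
\label{lm:max}
{\rm (a)} Let $\xi_0=0,\xi_1,\xi_2,\dots$ belong to the second Wiener chaos of $W$, and let $\EE(\xi_N-\xi_n)^2\le a_N-a_n$ for $n\le N$, where $a_0=0$. Then $\EE\max_{n\le N}|\xi_n|\le C\sqrt{a_N}$ with an absolute constant $C$.

{\rm (b)} If $b_N$ increases to infinity and $\EE\max_{n\le N}|\zeta_n|\le C\sqrt{b_N}$ for large $N$, then $\zeta_N=o(b_N^{3/4})$ almost surely.
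\end{lemma}

\begin{proof}
(a) In the second chaos $\EE\xi^4\le15(\EE\xi^2)^2$, so $\EE(\xi_N-\xi_n)^4\le15(a_N-a_n)^2$. By \cite[Theorem 1]{Mo}, if a moment of all increments is bounded by a power greater than one of a superadditive function of the interval, then the same bound holds for the maximum, up to a constant. Thus $\EE\max_{n\le N}\xi_n^4\le Ca_N^2$.

(b) Let $N_p=\max\{N:b_N\le2^p\}$ for large $p$. The series $\sum_p2^{-3p/4}\max_{n\le N_p}|\zeta_n|$ has finite expectation, so its terms tend to zero almost surely. If $2^{p-1}<b_N\le2^p$, then $|\zeta_N|/b_N^{3/4}$ is at most twice the $p$-th term.
\end{proof}

The second lemma shows that the asymptotic variance does not depend on $H$.

\begin{lemma}
\label{lm:H}
If $A(\theta)$ has compact resolvent and $\Psi_N(\theta)\to\infty$, then $J_N(\theta)\sim\Psi_N(\theta)$.
\end{lemma}

\begin{proof}
We omit $\theta$ and write $\bar k(t)=\int_0^tk(s)\,ds$. We first show that
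\begin{equation}
\label{kbar}
\sup_{t\le T}\|\bar k_N(t)\|_2^2=o(\Psi_N).
\end{equation}
Let $X_N=\Pi_NA_1(\omega+A)^{-1}$, with $\omega$ from \eqref{tail}. Then $\|X_N\|\le C$ and
$$
\bar k_N(t)^*=X_N\Big(\omega\int_0^tS(s)\,ds+I-S(t)\Big).
$$
So it suffices to prove $\|X_N\|_2^2=o(\Psi_N)$. For $z>\omega$, the resolvent identity gives
$$
X_N=\Big(\int_0^\infty e^{-zt}k_N(t)\,dt\Big)^*+(z-\omega)X_N(z+A)^{-1}.
$$
By \eqref{tail} and the Cauchy--Schwarz inequality, the first term has Hilbert--Schmidt norm at most $C\sqrt{\Psi_N/(z-\omega)}$. The compact operator $(z-\omega)(z+A)^{-1}$ is the sum of a finite-rank operator and an operator of norm at most $1/2$. Hence
$$
\|X_N\|_2\le C\sqrt{\Psi_N/(z-\omega)}+C_z+\tfrac12\|X_N\|_2 .
$$
Letting $N\to\infty$ and then $z\to\infty$ proves \eqref{kbar}.

Next, let $k$ be a scalar kernel and $V=V[k]$. Write $|\cdot|_2$ for the Hilbert--Schmidt norm in $L_2(0,T)$, and put $E=\cC^\top\cC\ge0$. The Hilbert--Schmidt norm of $V$ in $\bT$ equals $|\widetilde V|_2$, where $\widetilde V=(I+E)^{1/2}V(I+E)^{-1/2}$. Since $|(1+x)^{\pm1/2}-1|\le x$ for $x\ge0$,
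$$
|\widetilde V-V|_2\le|EV|_2+|EV^\top|_2 .
$$
Fix $\delta\in(0,T)$. The kernel of $\cC1_{(\delta,T)}$ is square integrable because $|a|<1/2$, so $E1_{(\delta,T)}$ is compact. We can therefore write
$$
E=E1_{(0,\delta)}+E'+\sum_{i=1}^r(\,\cdot\,,\varphi_i)_{L_2}\,\chi_i,
$$
where $E'$ has norm at most $\sqrt\delta$ in $L_2$, $\varphi_i\in C_c^\infty(0,T)$, and $\chi_i\in L_2$.

Let $V'$ be $V$ or $V^\top$. Then $|1_{(0,\delta)}V'|_2^2\le\delta\|k\|_{L_2}^2$ and $|E'V'|_2^2\le\delta T\|k\|_{L_2}^2$. Integration by parts gives $V\varphi_i=-V[\bar k]\varphi_i'$ and $V^\top\varphi_i=V[\bar k]^\top\varphi_i'$. Consequently,
$$
|\widetilde V-V|_2^2\le C\delta\|k\|_{L_2}^2+C_\delta\|\bar k\|_{L_2}^2 .
$$
Apply this to each matrix entry $(k_N(t)h_j,h_i)$ and sum over $i,j$. By the triangle inequality, \eqref{tail} and \eqref{kbar},
$$
\big(\sqrt{J_N}-\sqrt{\Psi_N}\,\big)^2\le C\delta\Psi_N+C_\delta\,o(\Psi_N).
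$$
Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

The last lemma verifies the commutator condition for differential operators. The use of a gap between eigenvalues in Step 1 is a standard device in Szeg\H{o}-type theorems \cite{LaS}.

\begin{lemma}
\label{lm:pde}
In Example \ref{ex}(b), let $A_1$ have order exactly $m_1$, and put $\Phi_N(k)=\sum_{j\le N}j^{2(k-m)/d}$. Then $F_N\le C\Phi_N(m_1)$. If $m_1\ge m-d/2$, then $F_N\asymp\Phi_N(m_1)$ and \eqref{comm} holds.
\end{lemma}

\begin{proof}
Put $\lambda_j=\ell_j^{1/(2m)}\sim cj^{1/d}$ and $\Phi_N=\Phi_N(m_1)$. Note that $N\lambda_N^{2k-2m}\le C\Phi_N(k)$. Elliptic regularity and interpolation give
\begin{equation}
\label{reg}
\begin{aligned}
\|v\|_{H^k}&\le C\|L^{k/(2m)}v\|,&& v\in\bD,\ 0\le k\le2m,\\
\|v\|_{H^s}&\le C_s\lambda_N^s\|v\|,&& v\in\Pi_N\bH,\ s\ge0 .
\end{aligned}
\end{equation}
In particular,
$$
F_N\le\|A_1L^{-1/2}\Pi_N\|_2^2+\ell_N^{-1}\|A_1^*\Pi_N\|_2^2\le C\Phi_N .
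$$
From now on $m_1\ge m-d/2$, so that $\Phi_N\to\infty$.

\emph{Step 1.} Let $A$ be a differential operator of order at most $k\le2m$ with coefficients in $C^\infty(\overline\cO)$. We claim that
\begin{equation}
\label{szego}
\|\Pi_N^\perp A\Pi_N\|_2^2=o\big(N\lambda_N^{2k}\big).
\end{equation}
By \eqref{reg} and the Gagliardo--Nirenberg inequality, $|Av(x)|\le C\lambda_N^{k+d/2}\|v\|$ for $v\in\Pi_N\bH$. Therefore $\sum_{j\le N}|Ah_j(x)|^2\le CN\lambda_N^{2k}$. For $\chi\in C_c^\infty(\cO)$ with $0\le\chi\le1$, this gives
$$
\|(1-\chi)A\Pi_N\|_2^2\le C\|1-\chi\|_{L_2}^2\,N\lambda_N^{2k}.
$$
Next, $\chi Ah_j\in\bD$ and $(L-\ell_j)\chi Ah_j=[L,\chi A]h_j$, where the commutator has order at most $2m+k-1$. If $j\le(1-\delta)N$ and $N$ is large, then $\ell_{N+1}-\ell_j\ge c_\delta\ell_N$, and hence $\|\Pi_N^\perp\chi Ah_j\|\le C_{\chi,\delta}\lambda_N^{k-1}$. The remaining $j\le N$ contribute at most $C\delta N\lambda_N^{2k}$ to $\|\Pi_N^\perp\chi A\Pi_N\|_2^2$. Thus
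$$
\limsup_{N\to\infty}\frac{\|\Pi_N^\perp A\Pi_N\|_2^2}{N\lambda_N^{2k}}\le C\big(\|1-\chi\|_{L_2}^2+\delta\big),
$$
and \eqref{szego} follows.

\emph{Step 2.} If also $k\ge m-d/2$, then
\begin{equation}
\label{szego2}
\big\|[A,\Pi_N]L^{-1/2}\big\|_2^2=o(\Phi_N(k)).
\end{equation}
Indeed, $\|\Pi_NA\Pi_N^\perp L^{-1/2}\|_2^2\le\ell_N^{-1}\|\Pi_N^\perp A^*\Pi_N\|_2^2=o(\Phi_N(k))$ by \eqref{szego} for the formal adjoint. For the other block, split $\{1,\dots,N\}$ into dyadic intervals, and let $n$ run over their right endpoints $1,2,4,\dots,N$. Then
$$
\|\Pi_N^\perp A\Pi_NL^{-1/2}\|_2^2\le C\sum_n\ell_n^{-1}\|\Pi_n^\perp A\Pi_n\|_2^2=\sum_n\gamma_n\,n\lambda_n^{2k-2m},
$$
where $\gamma_n\to0$ by \eqref{szego}. Since $\sum_nn\lambda_n^{2k-2m}\le C\Phi_N(k)$ and $\Phi_N(k)\to\infty$, we obtain \eqref{szego2}.

\emph{Step 3.} We show that $\varepsilon_N^2=o(\Phi_N)$. For the first term of $\varepsilon_N$, use \eqref{szego2} with $k=m_1$. For the second, use \eqref{szego2} with $k=2m$ and the bound $\|A_1L^{-1}\Pi_N^\perp\|\le C\lambda_N^{m_1-2m}$. The square of this term is then $o(N\lambda_N^{2m_1-2m})=o(\Phi_N)$.

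For the third term, let $Y=L^{-1}\Pi_N^\perp A_i^*\Pi_N$ and $n=\lceil\delta N\rceil$, where $0<\delta<1$. By \eqref{reg} and \eqref{szego},
$$
\|Y\|\le C,\qquad\|Y\Pi_n\|\le C\ell_n/\ell_N,\qquad\|Y\|_2^2=o(N).
$$
Therefore, for fixed $\delta$ and large $N$,
\begin{align*}
\|YA_1L^{-1/2}\|_2&\le\|Y\Pi_n\|\,\|A_1L^{-1/2}\Pi_n\|_2+\|Y\|\,\|\Pi_n^\perp A_1L^{-1/2}\Pi_n\|_2\\
&\qquad+\|Y\|_2\,\|A_1^*\Pi_N\|\,\ell_n^{-1/2}\\
&\le C\delta^{2m/d}\sqrt{\Phi_N}+o\big(\sqrt{\Phi_N}\,\big)+o\big(\sqrt N\lambda_N^{m_1-m}\big).
\end{align*}
It remains to let $\delta\to0$.

\emph{Step 4.} We show that $F_N\ge c\Phi_N$ for large $N$, working in the complexification of $\bH$. Let $a_1(x,\xi)$ be the principal symbol of $A_1$. It is not identically zero. So there are a cube in $\cO$, of side $b$, a smooth function $\chi$ compactly supported in the interior of this cube, and an open cone on which $\|\chi a_1(\cdot,\xi)\|\ge c|\xi|^{m_1}$.

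Put $e_\xi(x)=\chi(x)e^{i\xi\cdot x}$ for $\xi\in(2\pi/b)\mathbb{Z}^d\setminus\{0\}$. By Parseval's identity on the cube, the map $(z_\xi)\mapsto\sum_\xi z_\xi|\xi|^{-m}e_\xi$ is bounded from the square-summable sequences to $H_0^m(\cO)=\mathrm{Dom}\,L^{1/2}$. Hence
$$
F_N\ge c\sum_\xi|\xi|^{-2m}\|\Pi_NA_1e_\xi\|^2 .
$$
For $\xi$ in the cone with $|\xi|\ge r_0$, where $r_0$ is large enough, we have $\|A_1e_\xi\|\ge c|\xi|^{m_1}$. On the other hand,
$$
\|\Pi_N^\perp A_1e_\xi\|\le\lambda_N^{-m}\|L^{1/2}A_1e_\xi\|\le C|\xi|^{m_1}\big(|\xi|/\lambda_N\big)^m .
$$
So, for a small $c_0>0$, $\|\Pi_NA_1e_\xi\|\ge c|\xi|^{m_1}$ at all lattice points of the cone with $r_0\le|\xi|\le c_0\lambda_N$. The sum of $|\xi|^{2m_1-2m}$ over these points is of order $\Phi_N$. Thus $F_N\asymp\Phi_N$, and Step 3 gives \eqref{comm}.
\end{proof}

\end{document}
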